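\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{A Short Regret Analysis of Adaptive Bin Splitting for Nonconvex Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Zhao and Lai, which bounds the regret of adaptive bin splitting for nonconvex cost functions. We first show that one inequality for the selected bin holds in all but a bounded expected number of rounds. We then use this inequality twice, to bound the cost of a bin and to count the splits. The proof covers the original algorithm without modification. Moreover, it removes the condition on the bias correction parameter, and lowers the power of the logarithm from $1+\beta$ to at most $1+\beta/2$, in which $\beta$ is the sublevel set exponent.
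\end{abstract}

\section{Introduction}

In a continuous armed bandit problem, an agent repeatedly evaluates an unknown cost function under noise, and pays for every point that it tries. Its performance is measured by the regret, i.e.\ the total cost in excess of that of a minimizer. When there are finitely many actions, confidence bound rules and their analysis are classical \cite{auer2002}.

The known extensions to a continuum differ mainly in how they discretize the space. One class of methods fixes a grid in advance and treats each cell as an arm \cite{kleinberg2004,auer2007}. Another class refines the discretization where the observed costs are low. Examples are the zooming algorithm and its contextual version \cite{kleinberg2008,slivkins2014}, and the tree based methods HOO \cite{bubeck2011}, StoOO \cite{munos2014} and HCT \cite{azar2014}. The adaptive bin splitting method of Zhao and Lai \cite{zhao2021} belongs to the second class. Under a smoothness condition on local averages with exponent $\alpha$, and a sublevel set condition with exponent $\beta$, their main result \cite[Theorem 2]{zhao2021} states that the expected regret $R$ of $T$ queries in dimension $d$ satisfies
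\begin{equation}
\frac{R}{T}=\mathcal{O}\left(T^{-\frac{\alpha}{d+2\alpha-\alpha\beta}}\ln^{\beta+1}T\right),
\label{eq:original}
\end{equation}
provided that a bias correction parameter $\mu$ is large enough. They also give a locally minimax lower bound with the same power of $T$, which is a separate result and is not revisited here.

Although the method is simple, the proof of \eqref{eq:original} in \cite{zhao2021}, the only one known to us, takes five lemmas and distinguishes three ranges of depth and two classes of bins. In this paper, we replace it by a direct argument. Our contributions are the following.

Firstly, we reduce the probabilistic part to one statement: apart from $\mathcal{O}(1)$ rounds in expectation, a bin that is selected at time $t$ while holding $n$ samples has average excess cost at most $2\ln t/\sqrt{n}$.

Secondly, we charge the regret to the splits. By this statement, all bins of a given depth obey the same bound on their total regret, whether they are good or bad and however they came to exist. It only remains to count the splits, and the same statement does so. Bins are never classified, and the cost of a bin is never compared with that of its parent or its center.

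Finally, the argument yields more than \eqref{eq:original} at no extra effort. It works for every fixed $\mu$, including $\mu=0$, it uses smoothness at a single minimizer only, and it gives a smaller logarithmic factor whenever $\beta>0$. The only external result that we invoke is Hoeffding's lemma. The ideas taken from earlier work are identified in Section~\ref{sec:compare}.

\section{Problem Formulation}\label{sec:formulation}

We work in the setting of \cite{zhao2021}. Write $B(\bx,a)$ for the cube with center $\bx$ and side length $a$, and $V$ for volume. Let $S\subset\mathbb{R}^d$ be compact, let $A>0$, and let $f$ be a measurable function on $\cup_{\bx\in S}B(\bx,A)$ that attains its minimum at $\bx^*\in S$. The set $S$ is covered by $m$ fixed cubes of side $a_0$, called the initial bins, which have disjoint interiors and lie in the domain of $f$. Their union $\Omega$ is the region in which queries are made.

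A query $\bX_t$ returns $Y_t=f(\bX_t)+W_t$, in which the $W_t$ are independent $\mathcal{N}(0,1)$ noises. The quantity to be bounded is
\begin{equation}
R=\E\left[\sum_{t=1}^T\big(f(\bX_t)-f(\bx^*)\big)\right].
\end{equation}

\begin{assum}\label{ass}
For some constants $M,C_0,\alpha>0$ and $\beta\geq 0$:

(a) $f-f(\bx^*)\leq M$ on $\Omega$;

(b) whenever $\bx\in S$ and $0<a<A$,
\begin{equation*}
\left|a^{-d}\int_{B(\bx,a)}f(\mathbf{u})\,d\mathbf{u}-f(\bx)\right|\leq Ma^\alpha;
\end{equation*}

(c) whenever $a,\epsilon>0$, a family of disjoint cubes of side $a$ with centers in $E_\epsilon=\{\bx\,|\,f(\bx)-f(\bx^*)<\epsilon\}$ has at most $C_0(1+\epsilon^\beta/a^d)$ members.
\end{assum}

Two comments are in order. In \cite{zhao2021}, (a) is written for $S$, but the proof applies it to every query, and hence on $\Omega$. We have made this explicit. There is no difference if the initial bins tile $S$, and Appendix~\ref{app:domain} shows that \eqref{eq:original} can be false if $f$ is allowed to be unbounded on $\Omega\setminus S$. Also, nothing is lost by taking $\alpha>0$, since for $\alpha=0$ the bound \eqref{eq:original} follows from $R\leq MT$.

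Halving all sides of a bin produces its $2^d$ children. A \emph{bin of depth $k$} is any of the $m2^{kd}$ cubes of side $a_k=a_02^{-k}$ obtained from the initial bins by $k$ such steps. The average excess cost of a bin is
\begin{equation}
\Delta(B)=\frac{1}{V(B)}\int_B\big(f(\mathbf{u})-f(\bx^*)\big)\,d\mathbf{u}\in[0,M].
\end{equation}
Conditions (b) and (c) enter the analysis only through the following facts.

\begin{prop}\label{prop}
There are constants $C_1,C_2$ such that, for all $k\geq 0$ and $\epsilon>0$:

(i) a bin $B$ of depth $k$ containing $\bx^*$ has $\Delta(B)\leq C_1a_k^\alpha$;

(ii) at most $C_2\epsilon^\beta/a_k^d$ bins of depth $k$ have $\Delta(B)\leq\epsilon$.

\noindent In particular, $\alpha\beta\leq d$.
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{app:prop}.
\end{proof}

\section{Adaptive Bin Splitting}\label{sec:adaptive}

In this section, we recall the method and state its regret bound. The method maintains a set of active bins that partition $\Omega$. A bin of depth $k$ can store up to
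\begin{equation}
N_k=\lceil 2^{2\alpha k}\rceil
\end{equation}
samples. If after $t$ rounds an active bin $B$ of depth $k$ stores $n\geq 1$ samples, with mean response $\bar{Y}$, then its lower confidence bound (LCB) is
\begin{equation}
g_{t+1}(B)=\bar{Y}-\mu a_k^\alpha-\frac{\ln t}{\sqrt{n}}.
\label{eq:lcb}
\end{equation}
An empty bin has LCB equal to $-\infty$. With this notation, Algorithm~\ref{alg} is Algorithm 2 of \cite{zhao2021}.

\begin{algorithm}[h]
\caption{Adaptive bin splitting \cite{zhao2021}}\label{alg}
\begin{algorithmic}
\STATE Start with the $m$ initial bins active and empty
\FOR{$t=1,\ldots,T$}
\STATE Let $B_t$ be an active bin that minimizes $g_t$
\STATE Let $k$ be its depth and $n_t$ its number of stored samples
\STATE Draw $\bX_t$ uniformly from $B_t$ and observe $Y_t$
\IF{$n_t<N_k$}
\STATE Store the sample in $B_t$
\ELSE
\STATE Split $B_t$: replace it by its $2^d$ children, all empty
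\STATE Store the sample in the child that contains $\bX_t$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm}
Let Assumption~\ref{ass} hold, and put $D=d+2\alpha-\alpha\beta$. For every fixed $\mu\in\mathbb{R}$ and all $T\geq 3$, Algorithm~\ref{alg} satisfies
\begin{equation}
\frac{R}{T}\leq C\,T^{-\frac{\alpha}{D}}(\ln T)^{1+\frac{\alpha\beta}{D}},
\label{eq:main}
\end{equation}
in which $C$ depends only on $d,\alpha,\beta,A,M,C_0,a_0,m,\mu$.
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:thm}.
\end{proof}

Proposition~\ref{prop} gives $D\geq 2\alpha$, so the power of $\ln T$ in \eqref{eq:main} is at most $1+\beta/2$. Therefore Theorem~\ref{thm} contains \cite[Theorem 2]{zhao2021}, which asserts \eqref{eq:original} for $\mu>(1+2^{d+\alpha})M$.

The reason why $\mu$ is immaterial is that the capacity keeps $\sqrt{n}\,a_k^\alpha$ bounded. Once $t$ exceeds a constant, the last term of \eqref{eq:lcb} dominates both the correction $\mu a_k^\alpha$ and the bias that it is meant to correct, at all depths simultaneously. Thus the method can be run without knowing $M$, although the constant $C$ does depend on the choice of $\mu$.

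\section{Comparison with Related Works}\label{sec:compare}

\subsection{Comparison with the original proof}

The proof in \cite{zhao2021} judges a bin by the values of $f$ at its center and at the center of its parent. It needs a pointwise growth bound for $f$ (Lemma 1 there) and the validity of the LCB at $\bx^*$ (Lemma 2). It then bounds the probability of entering a bin with a bad parent (Lemma 3), the expected number of queries in a bad bin with a bad parent (Lemma 4), and the cost of a query in any other bin (Lemma 5). These estimates are combined separately for small, intermediate and large depths.

We judge a bin by $\Delta(B)$, which is exactly both the mean of the excess responses stored in $B$ and the expected regret of selecting $B$. Values at centers then play no role. More importantly, the consequences of a wrong split need not be followed down the tree, because our bound on the cost of a bin uses only its own samples. A round in which the confidence bounds fail costs at most $M$ and adds at most one split. This observation replaces Lemmas 3--5 and the case analysis. We keep from \cite{zhao2021} the device of enclosing a cube in a larger one centered at $\bx^*$, which proves Proposition~\ref{prop}(i). The inequality $\alpha\beta\leq d$ is their Proposition 1.

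\subsection{Comparison with zooming and tree based analyses}

The individual tools that we use are known. Bounding the gap of the selected arm by its confidence radius is the central step in the analysis of zooming \cite{kleinberg2008}, \cite[Chapter 4]{slivkins2019}, where the radius also absorbs the discretization bias. Summing $n^{-1/2}$ over the life of a cell is standard in adaptive discretization \cite{azar2014,sinclair2021}. Slivkins \cite[Section 4.2]{slivkins2014} bounds the number of cells of each scale both by a packing number and by the available queries, in order to estimate the running time, and we count splits in the same way. Uniform sampling within cells, together with conditions on the measure of near optimal sets, appears in \cite{auer2007,wang2020}. Smoothness is required only at the optimum in \cite{auer2007,munos2014,azar2014}. Drawing the samples of each arm in advance is the reward stack model of \cite[Section 4.6]{lattimore2020}.

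These works analyze other algorithms, some with smaller logarithmic factors, and their theorems do not cover Algorithm~\ref{alg}. The closest regret analyses are those of \cite{slivkins2014,azar2014}. Both control a cell through its parent, and use splitting thresholds that contain the logarithmic confidence level. The former also tunes the index to a known horizon, so that one good event covers the whole run. Such an event is not available for \eqref{eq:lcb}, whose early values are unreliable with constant probability. What we add is an arrangement of the above tools that needs neither the parent step nor a good event for the whole run.

\section{Conclusion}

In this paper, we have derived the regret bound for adaptive bin splitting from one inequality for the selected bin and a count of the splits. We have also shown that the bias correction is not needed for the rate, and that the logarithmic factor can be reduced.

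\appendices

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

Adding a constant to $f$ changes neither the decisions nor the regret. From now on we take $f(\bx^*)=0$, so that $f\geq 0$.

(i) We have $B\subset B(\bx^*,2a_k)$. If $2a_k<A$, then $f\geq 0$ and Assumption~\ref{ass}(b) at $\bx^*$ give $\Delta(B)\leq 2^dM(2a_k)^\alpha$. Otherwise $\Delta(B)\leq M\leq M(2a_k/A)^\alpha$.

(ii) Take a largest family of cubes as in Assumption~\ref{ass}(c). The concentric cubes of side $2a$ cover $E_\epsilon$, hence $V(E_\epsilon)\leq 2^dC_0(a^d+\epsilon^\beta)$. Letting $a\to 0$ gives $V(E_\epsilon)\leq 2^dC_0\epsilon^\beta$. By Markov's inequality, a bin with $\Delta(B)\leq\epsilon$ has at least half of its volume in $E_{2\epsilon}$. Thus there are at most $2V(E_{2\epsilon})/a_k^d\leq 2^{d+\beta+1}C_0\epsilon^\beta/a_k^d$ such bins of depth $k$.

Finally, (i) and (ii) with $\epsilon=C_1a_k^\alpha$ give $1\leq C_2C_1^\beta a_k^{\alpha\beta-d}$ for all $k$, which forces $\alpha\beta\leq d$. \hfill$\square$

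\section{Proof of Theorem~\ref{thm}}\label{app:thm}

We write $\lesssim$ for an inequality up to a factor that depends only on the parameters listed in Theorem~\ref{thm}. Call round $t$ \emph{regular} if
\begin{equation}
\sqrt{n_t}\,\Delta(B_t)\leq 2\ln t,
\label{eq:regular}
\end{equation}
and let $Z$ be the number of rounds $t\leq T$ that are not regular.

\begin{lem}\label{lem}
$\E[Z]\lesssim 1$.
\end{lem}

The lemma is proved at the end of this appendix. Put $L=\ln T\geq 1$, and let $s_k$ be the number of bins of depth $k$ that are split during the $T$ rounds.

\textbf{Step 1: the cost of a bin.} In every round, including a splitting round, $\bX_t$ is uniform on $B_t$. Hence $R=\E[\sum_{t\leq T}\Delta(B_t)]$. The rounds that are not regular contribute at most $MZ$ to this sum. Over the rounds that select a given bin of depth $k$, the counter $n_t$ takes distinct values in $\{0,\ldots,N_k\}$. By \eqref{eq:regular}, the regular ones among them contribute at most
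\begin{equation*}
M+\sum_{n=1}^{N_k}\frac{2L}{\sqrt{n}}\leq M+4L\sqrt{N_k}\lesssim 2^{\alpha k}L.
\end{equation*}
The run creates $m$ bins of depth $0$ and $2^ds_k$ bins of depth $k+1$. Therefore, by Lemma~\ref{lem},
\begin{equation}
R\lesssim L+L\sum_{k\geq 0}2^{\alpha k}\,\E[s_k].
\label{eq:charge}
\end{equation}

\textbf{Step 2: the number of splits.} A bin of depth $k$ stores $N_k\geq 2^{2\alpha k}$ samples when it is split, and no sample is stored twice. Hence
\begin{equation}
s_k\leq 2^{-2\alpha k}T.
\label{eq:budget}
\end{equation}
If the split occurs in a regular round, then \eqref{eq:regular} with $n_t=N_k$ shows that the bin has $\Delta(B)\leq 2^{1-\alpha k}L$. Proposition~\ref{prop}(ii) counts such bins, and there are at most $Z$ other splits. Since $\alpha\beta\leq d$,
\begin{equation}
\E[s_k]\leq \E[Z]+\frac{C_2(2^{1-\alpha k}L)^\beta}{a_k^d}\lesssim 2^{k(d-\alpha\beta)}L^\beta.
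\label{eq:volume}
\end{equation}

\textbf{Step 3: summation.} Let $r=(T/L^\beta)^{1/D}$. We use \eqref{eq:volume} if $2^k\leq r$ and \eqref{eq:budget} if $2^k>r$. As $D-\alpha\geq\alpha>0$, summing two geometric series gives
\begin{align*}
\sum_{k\geq 0}2^{\alpha k}\,\E[s_k]
&\lesssim L^\beta\sum_{2^k\leq r}2^{k(D-\alpha)}+T\sum_{2^k>r}2^{-\alpha k}\\
&\lesssim L^\beta r^{D-\alpha}+Tr^{-\alpha}
=2\,T^{1-\frac{\alpha}{D}}L^{\frac{\alpha\beta}{D}}.
\end{align*}
The last expression is at least $1$, so \eqref{eq:charge} yields \eqref{eq:main}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem}}

For every bin $B$ of every depth, draw in advance independent samples $(\bX_{B,i},Y_{B,i})$, $i\geq 1$, with $\bX_{B,i}$ uniform on $B$ and $Y_{B,i}$ its noisy response. Let the $i$-th sample stored in $B$ be the $i$-th entry of this list. In a splitting round, this means choosing a child uniformly at random and reading its first entry. Each round reads a fresh entry and produces a uniform point of $B_t$, so the law of the run is unchanged. Define
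\begin{equation*}
\xi_{B,n}=\frac{1}{\sqrt{n}}\sum_{i=1}^n\big(Y_{B,i}-\Delta(B)\big).
\end{equation*}
Hoeffding's lemma \cite{hoeffding1963} states that $\E[e^{\lambda(U-\E U)}]\leq e^{\lambda^2M^2/8}$ for all real $\lambda$ if $0\leq U\leq M$. Together with the Gaussian noise, it gives $\E[e^{\lambda\xi_{B,n}}]\leq e^{\lambda^2(M^2+4)/8}$, and thus, for $t\geq 1$,
\begin{equation}
\mathrm{P}\left(|\xi_{B,n}|>\tfrac12\ln t\right)\leq 2\exp\left(-\frac{\ln^2t}{2M^2+8}\right).
\label{eq:tail}
\end{equation}

After $t$ rounds, an active bin has $n\leq t$ samples, and its depth satisfies $k=0$ or $N_{k-1}\leq t$, so that $2^k\leq 2t^{1/(2\alpha)}$. Let $G_t$ be the event that $|\xi_{B,n}|\leq\frac12\ln t$ for all pairs $(B,n)$ with $1\leq n\leq t$ and $2^k\leq 2t^{1/(2\alpha)}$. There are $\lesssim t^{1+d/(2\alpha)}$ such pairs, while \eqref{eq:tail} decays faster than every power of $t$. Hence $\sum_{t\geq 1}\mathrm{P}(G_t^c)\lesssim 1$.

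It now suffices to show that round $t+1$ is regular on $G_t$ whenever
\begin{equation*}
\sqrt{2}\,a_0^\alpha(C_1+|\mu|)\leq\tfrac12\ln t,
\end{equation*}
since this condition excludes only a bounded number of rounds. For an active bin $B$ of depth $k$ with $n\geq 1$ samples, \eqref{eq:lcb} reads
\begin{equation}
\sqrt{n}\,g_{t+1}(B)=\sqrt{n}\,\Delta(B)-\mu\sqrt{n}\,a_k^\alpha+\xi_{B,n}-\ln t,
\label{eq:identity}
\end{equation}
and $\sqrt{n}\,a_k^\alpha\leq\sqrt{2}\,a_0^\alpha$ because $n\leq N_k\leq 2\cdot 2^{2\alpha k}$.

Let $B^*$ be an active bin containing $\bx^*$. If it is empty, its LCB is $-\infty$. If not, Proposition~\ref{prop}(i) shows that the first two terms on the right of \eqref{eq:identity} add up to at most $\frac12\ln t$, and so $g_{t+1}(B^*)\leq 0$. In both cases the selection rule gives $g_{t+1}(B_{t+1})\leq 0$. If $n_{t+1}\geq 1$, then \eqref{eq:identity} for $B_{t+1}$ yields
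\begin{equation*}
\sqrt{n_{t+1}}\,\Delta(B_{t+1})\leq\tfrac12\ln t+\tfrac12\ln t+\ln t\leq 2\ln(t+1).
\end{equation*}
If $n_{t+1}=0$, the round is trivially regular. \hfill$\square$

\section{On the Domain in Assumption~\ref{ass}(a)}\label{app:domain}

This example is not part of the proof. It shows that a bound on $f$ over $S$ alone does not suffice for \eqref{eq:original}. Take $S=[-1,0]$, $A=2$, the initial bins $[-\frac32,-\frac12]$ and $[-\frac12,\frac12]$, any $\mu>0$, and
\begin{equation*}
f(x)=|x|+\left(\tfrac12-x\right)^{-1/2}\mathbf{1}\left(\tfrac14<x<\tfrac12\right).
\end{equation*}
The second term has integral $1$, and it affects an average in (b) only if $a>1/2$. Hence (b), (c), and the restriction of (a) to $S$ hold with $\alpha=\beta=1$, $M=5$ and $C_0=2$.

Let $L=\ln T$ be large. The right bin is selected in round $1$ or $2$. With probability at least $\frac12(4L)^{-2}$, its first query has $f\geq 4L$ and all noises satisfy $|W_t|\leq L$. Its LCB then stays at least $2L-\mu$, while all other LCBs are at most $L+\frac32$, so it is never selected again. Every other query costs at least $\frac12$. Thus $R$ is at least of order $T/\ln^2T$, whereas \eqref{eq:original} would give $R=\mathcal{O}(\sqrt{T}\ln^2T)$.

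\end{document}
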